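# Approximation Thresholds for Mixed-Fleet Ride-Hailing with Strategic Human Drivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ride-hailing platform dispatches its autonomous vehicles (AVs) and decides how much of the remaining demand to reveal to human drivers, who reposition and queue in their own interest. Gao, Wu, Dimakis and Courcoubetis (2024) formulated this as a non-convex bi-level program $\mathcal{OPT}$ and proposed heuristics for it. We classify the polynomial-time approximability of $\mathcal{OPT}$, assuming shortest-path travel times and $\mathrm P\ne\mathrm{NP}$. With zero driving cost, the best possible ratio is exactly the golden ratio. If travel times are also symmetric, it is exactly $3/2$, assuming the Unique Games Conjecture. With positive driving cost, no algorithm achieves ratio $L^{1-\varepsilon}$ on general networks with $L$ regions. On symmetric networks, with within-region trips allowed, a constant ratio is possible if and only if a trip followed by an empty return is profitable for the driver. As the margin $\eta$ of that round trip tends to zero, the best ratio is $\Theta(\log(1/\eta)/\log\log(1/\eta))$. This order is attained by a new algorithm that repeatedly hides the demand the drivers chose to serve. For positive margin, we also give an approximation scheme for cities with Manhattan distances whose diameter is a bounded multiple of every region's mean trip duration.

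## 1. Introduction

Ride-hailing platforms are beginning to operate autonomous vehicles (AVs) alongside conventional vehicles (CVs) driven by people. An AV goes where it is sent. A driver goes where earnings are highest, and may queue in a busy region while customers elsewhere go unserved. When fares and commissions are fixed, the platform can influence drivers through the requests it shows them. Withholding a request lengthens a queue, and this may persuade drivers to move.

Gao et al. (2024) formulated the platform's problem on an arbitrary network. In their bi-level program $\mathcal{OPT}$, the platform dispatches the AVs and chooses the demand revealed to CVs. The CVs then reach an equilibrium described by a convex program. The authors observed that $\mathcal{OPT}$ is not convex and proposed three heuristics without guarantees. They also studied the *AV-first* policy, which optimizes the AVs alone and reveals everything left over. They conjectured that it loses at most 20% when driving is free.

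Their central question remains: how much of the optimal profit can an efficient method secure? We show that the answer depends on whether travel times are symmetric, and on the ratio $\kappa$ of a driver's driving cost to her fare income per unit of paid time.

**Results and Contributions.** Throughout, travel times are shortest-path times, and lower bounds assume $\mathrm P\ne\mathrm{NP}$. We call a network *two-way* if its travel times are symmetric.

- With zero driving cost, no polynomial-time algorithm beats the ratio $\varphi=(1+\sqrt5)/2$, and AV-first attains it. The 20% conjecture fails, but no efficient method has a better worst case than AV-first.
- On two-way networks with zero driving cost, the threshold is $3/2$. This lower bound assumes the Unique Games Conjecture, a proof of which has been announced by OpenAI (2026).
- With any positive driving cost, general networks admit no $L^{1-\varepsilon}$-approximation. The same holds for two-way networks with within-region trips once $\kappa\ge1/2$.
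- On two-way networks with $\kappa<1/2$, a new *peeling* algorithm has a constant ratio. As $\eta=1-2\kappa\to0$, this ratio is $O(\log(1/\eta)/\log\log(1/\eta))$, and we prove that this order is optimal. AV-first can lose a factor of order $1/\eta$. For $\kappa\le1/3$, which covers the experiments of Gao et al., two rounds of peeling give ratio 2.
- For $\kappa<1/2$, there is a polynomial-time approximation scheme for cities with Manhattan distances whose diameter is a bounded multiple of every region's mean trip duration.

**Related Literature.** Three streams of work bear on these results.

The first concerns repositioning. Braverman et al. (2019) optimize a centrally controlled fleet in a fluid model. Afèche et al. (2023) show, on two locations, that rejecting demand can induce strategic drivers to reposition. Benjaafar et al. (2025) add AVs to a two-location model. Courcoubetis and Dimakis (2023) give the variational description of driver equilibria and a price of anarchy of 2. Gao et al. (2024), the closest work, build $\mathcal{OPT}$ on that description. We use their model and know of no earlier hardness result for it. Sadeghi and Smith (2019) prove NP-hardness for a different problem, in which information or payments steer individual drivers' waiting locations.

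The second stream is network design for selfish users. Roughgarden (2006) proved that, for selfish routing with linear latencies, keeping every road is an optimal approximation algorithm. Our zero-cost results have the same form, and his theorem suggested looking for them. AV-first resembles the Aloof strategy of Roughgarden (2004). The reductions must differ from his because hiding a request does not close a road: drivers can still travel it empty.

The third stream supplies our tools. We use the hardness of independent set (Håstad 1999, Zuckerman 2007, Khot et al. 2017, 2023, Dinur et al. 2018). The $3/2$ bound follows the long-code method for unique games (Khot 2002, Khot et al. 2007). It uses a junta theorem of Austin (2016) and a degree reduction modeled on the zig-zag product (Reingold et al. 2002).

**Plan for the Paper.** Sections 2 and 3 describe the model and the CV equilibrium. Section 4 defines $\mathcal{OPT}$ and states the main theorem. Section 5 gives the algorithms, Section 6 the lower bounds, and Section 7 concludes. Proofs are in the appendices.

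## 2. System Model

There are $L$ regions, a mass $M\ge0$ of AVs and a mass $N>0$ of CVs. Customers arrive in region $i$ at rate $b_i$ and travel to $j$ with probability $q_{ij}$. Travel times satisfy $t_{ii}=0$, $t_{ij}>0$ for $i\ne j$, and the triangle inequality. Gao et al. do not impose the last condition. Our upper bounds need it, and it only strengthens our lower bounds. The network is *two-way* if $t_{ij}=t_{ji}$ for all $i,j$.

As in the examples of Gao et al., a trip within region $i$ has a duration $\tau_i\ge0$. The mean duration of a trip from $i$ is
$$s_i=\sum_j q_{ij}t_{ij}+q_{ii}\tau_i .$$
Demand and service vectors are indexed by the regions with $b_i>0$, where we assume $s_i>0$.

Customers pay $p$ per unit of trip time. Driving costs $c$ per unit of time, and waiting is free. The platform keeps AV fares, pays AV costs, and takes a share $R\in(0,1)$ of CV fares. Put
$$\kappa=\frac{c}{(1-R)p},\qquad \eta=1-2\kappa .$$
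We assume $\kappa<1$. A paid trip followed by an equally long empty return is profitable for a driver exactly when $\eta>0$.

A *service vector* $y\ge0$ lists the rates at which a fleet picks up customers. Its paid time is $S(y)=s\cdot y$. A *plan* for $y$ moves empty vehicles from the drop-offs, which occur in region $j$ at rate $\sum_i y_iq_{ij}$, to the pickups. Let $T(y)$ be $S(y)$ plus the least total travel time of a plan. By Little's law, $T(y)$ is the smallest active mass that can serve $y$. Drivers who serve $y$ in this way earn $(1-R)pP(y)$ in total, where
$$P(y)=S(y)-\kappa T(y).$$

A *potential* is a function $h$ on all regions with $h_j-h_i\le t_{ij}$ for all $i,j$. A move from $i$ to $j$ is *tight* if equality holds. Define
$$g_i(h)=s_i+h_i-\sum_jq_{ij}h_j .$$

**Lemma 1.**

1. $T(y)=\max_h g(h)\cdot y$. We say that a maximizer *supports* $y$. If some plan for $y$ uses only tight moves, then $h$ supports $y$. If $h$ supports $y$, then every optimal plan uses only tight moves.
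2. $g(h)\ge0$. The function $T$ is nondecreasing, subadditive and positively homogeneous, and $T\ge S$.
3. On two-way networks, $-h$ is a potential and $g(-h)=2s-g(h)$. Hence $g(h)\le2s$ and $T\le2S$.

For a supporting $h$, the number $g_i(h)$ is the marginal driving time of a customer in region $i$. Lemmas 1–3 are proved in Appendix A.

## 3. CV Equilibrium

Suppose that demand $b^C$ is revealed to CVs. Proposition 1 of Gao et al. characterizes the equilibria by a convex program whose objective decreases with repositioning time. In our notation, the equilibrium service vectors are therefore the solutions of
$$\max_{0\le y\le b^C}\ N\log P(y)-T(y). \tag{1}$$
By their Proposition 2, all solutions have the same $S(y)$. If no feasible $y$ has $P(y)>0$, CVs serve nothing. In the networks used in our proofs, this happens only when $b^C=0$.

**Lemma 2.** Let $0\le y\le b^C$ and $P(y)>0$. Define the *wage* $\omega=P(y)/N$ and the *cutoff* $\theta=1/(\omega+\kappa)$. The following are equivalent.

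1. $y$ is an equilibrium for $b^C$.
2. $y$ maximizes $\theta S-T$ over $[0,b^C]$.
3. Some $h$ supporting $y$ has $g_i(h)\le\theta s_i$ whenever $y_i>0$, and $g_i(h)\ge\theta s_i$ whenever $y_i<b^C_i$.

An equilibrium satisfies $\theta\ge1$ and $T(y)\le N$, and one can be computed in polynomial time.

Thus drivers accept up to $\theta$ units of marginal driving per unit of paid time. When $c=0$, the cutoff is $\theta=N/S(y)$.

**Lemma 3.** For $y,\theta,h$ as in Lemma 2(3), let $\mu_i=(s_i-g_i(h)/\theta)^+$. Then $0\le\mu\le s$, and $\mu_i=0$ unless $y_i=b_i^C$. Moreover,
$$\mu\cdot y=S(y)-T(y)/\theta,\qquad S(z)\le T(z)/\theta+\mu\cdot z\quad\text{for all }z\ge0. \tag{2}$$

**Example 1.** Place regions 1, 2, 3 on a line at unit spacing. Let the trips $1\to3$, $2\to3$ and $3\to2$ each have rate 1, and take $N=4$, $M=0$, $c=0$.

If all demand is revealed, then $y=(0,1,1)$ is an equilibrium, with $\theta=2$ and $h=(2,1,0)$. Half of the drivers queue, and $S=2$. If the trip $2\to3$ is hidden, then $y=(1,0,1)$ is an equilibrium, with $\theta=4/3$ and $h=(1,0,1/3)$. Nobody queues, and $S=3$. AV-first therefore loses at least one third of the optimal profit, contrary to Conjecture 1 of Gao et al.

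## 4. The Mixed-Fleet Problem

The platform chooses an AV service vector $a$ and the revealed demand $b^C$:
$$\mathcal{OPT}:\quad \max_{a,\,b^C\ge0}\ pS(a)-cT(a)+Rp\,S(y)$$
subject to $a+b^C\le b$ and $T(a)\le M$, where $y$ is an equilibrium for $b^C$.

We fix $p,c,R$. The network, demand and fleet sizes are the input, and all data are rational. A *$\rho$-approximation* is a polynomial-time algorithm that always earns at least $1/\rho$ of the optimal profit. The *threshold* of a class of instances is the infimum of the achievable $\rho$.

**Theorem 1.** Assume $\mathrm P\ne\mathrm{NP}$.

- **(a)** If $c=0$, the threshold on general networks is $\varphi=(1+\sqrt5)/2$.
- **(b)** If $c=0$, the threshold on two-way networks is at most $3/2$. Under the Unique Games Conjecture it equals $3/2$.
- **(c)** If $0<\kappa<1/2$, the threshold on two-way networks is finite. As $\eta\to0$, it is $\Theta\big(\log(1/\eta)/\log\log(1/\eta)\big)$.
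- **(d)** For every $\varepsilon>0$, there is no $L^{1-\varepsilon}$-approximation on general networks if $\kappa>0$, and none on two-way networks if $\kappa\ge1/2$.

Only the two-way case of (d) uses within-region trips. The upper bounds are Propositions 1 and 2 below, and the lower bounds are Propositions 4–6.

## 5. Algorithms for Solving $\mathcal{OPT}$

### 5.1 AV-first Policy

AV-first chooses $a\le b$ to maximize $pS(a)-cT(a)$ subject to $T(a)\le M$, which is a linear program. It then reveals $b-a$.

**Proposition 1.** Let $c=0$. With any tie-breaking, AV-first is a $\varphi$-approximation. On two-way networks it is a $3/2$-approximation.

The proof is in Appendix B. Driving costs can make the policy much worse.

**Example 2.** Let $\kappa<1/2$, $M=0$ and $N=2(1-\kappa)/\eta$. Two regions are at distance 1. Region 1 has within-region trips of duration 1 at rate 1. Region 2 sends customers to region 1 at rate $N/2$. Then $T(y)=y_1+2y_2$.

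If everything is revealed, $(1,0)$ is an equilibrium with $\theta=2$. If region 1 is hidden, $(0,N/2)$ is an equilibrium, again with $\theta=2$. Hiding multiplies the profit by $(1-\kappa)/\eta$.

### 5.2 Peeling Algorithm

In Example 2, the platform gains by hiding exactly the demand that drivers chose. Our algorithm repeats this step.

**Algorithm 1 (peeling with $k$ rounds).**

1. Compute the AV-first vector $a$, and set $b^1=b-a$.
2. For $j=1,\dots,k$, compute an equilibrium $y^j$ for $b^j$, and set $b^{j+1}=b^j-y^j$.
3. Return the pair $(a,b^j)$ with the largest $S(y^j)$.

The first round is AV-first, so peeling never does worse than that policy.

**Proposition 2.** Consider two-way networks with $\kappa<1/2$. If an integer $k\ge2$ satisfies
$$(k/2)^k\ge(1-\kappa)/\eta,$$
then peeling with $k$ rounds is a $k$-approximation. If $\kappa\le1/3$, two rounds give a 2-approximation. Both bounds hold even against a platform that can dispatch the CVs.

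For example, $k=3$ suffices for $\kappa\le0.41$, and $k=4$ for $\kappa\le0.48$. As $\eta\to0$, one can take $k=(1+o(1))\ln(1/\eta)/\ln\ln(1/\eta)$.

The proof is in Appendix C. It rests on the following inequality between the wages of successive rounds:
$$\frac{\omega_{j+1}}{\omega_j}\le\frac{T(y^{j+1})}{N}. \tag{3}$$
The right side is the fraction of drivers who are active. A round in which most drivers queue therefore cuts the wage sharply. But the wage cannot fall below $\eta/2$ while a revealed customer is unserved, since a driver could carry that customer and return empty. So there can be only a few such rounds.

### 5.3 An Approximation Scheme for Compact Cities

Call a network *$\Delta$-compact* if its regions are points in the plane, its travel times are Manhattan distances, and $\max_{i,j}t_{ij}\le\Delta\min_is_i$. A square grid of any size with equal demand between all pairs of distinct regions is 4-compact.

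**Proposition 3.** Fix $\kappa<1/2$, $\Delta$ and $\varepsilon\in(0,1)$. On $\Delta$-compact networks, a solution with at least $1-\varepsilon$ times the optimal profit can be found by solving a number of polynomial-size linear programs that depends only on $\kappa$, $\Delta$ and $\varepsilon$.

The proof is in Appendix D. We guess the optimal cutoff and potential approximately, which makes the equilibrium conditions linear. The number of guesses is too large for practical use, but it does not grow with $L$.

## 6. Hardness of $\mathcal{OPT}$

All our reductions take $M=0$, so profit is proportional to $S(y)$. The gaps persist for small $M>0$, since AVs add between $0$ and $pM$ to the optimum.

Except in the two-way case of Theorem 1(d), all customers of a region have the same destination. Those lower bounds therefore also hold when the platform may filter requests by destination, an extension proposed by Gao et al. In such networks, Lemma 2(3) says that every served trip satisfies
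$$h(\text{origin})-h(\text{destination})\le(\theta-1)\times\text{duration}. \tag{4}$$

We describe networks by their roads. Every node is a region, and travel times are shortest-path lengths. A function is a potential if it satisfies the potential inequality on each road. A tight move is tight on every road of a shortest path.

Let $\alpha(G)$ be the independence number of $G=(V,E)$. We use the following results.

- **Fact 1** (Håstad 1999, Zuckerman 2007). For every small $\varepsilon>0$, it is NP-hard to distinguish $\alpha(G)\ge|V|^{1-\varepsilon}$ from $\alpha(G)\le|V|^{\varepsilon}$.
- **Fact 2** (Khot et al. 2017, 2023, Dinur et al. 2018). For every small $\varepsilon>0$, it is NP-hard to distinguish $\alpha(G)\ge(1-1/\sqrt2-\varepsilon)|V|$ from $\alpha(G)\le\varepsilon|V|$.

### 6.1 Zero Driving Cost on General Networks

**Proposition 4.** For $c=0$ and every $\rho<\varphi$, it is NP-hard to approximate $\mathcal{OPT}$ within $\rho$.

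The proof is in Appendix E. Drivers circulate through one long trip and return through several stages. At each stage they can take a detour, which the platform wants, or a shortcut. The shortcuts encode a graph, and the detours that can be sustained together form independent sets.

The difficulty is that drivers can travel empty through hidden parts of the network. We index nodes by tuples of vertices, so that a driver who takes a shortcut off the intended routes cannot rejoin them during that circuit.

### 6.2 Zero Driving Cost on Two-Way Networks

A two-way shortcut can also be used backwards, so a different source of hardness is needed.

A *unique game* is a multigraph whose edges carry permutations of a label set $[Q]$. A labeling satisfies an edge if the permutation maps the label of its first endpoint to that of its second. The *value* is the largest satisfiable fraction of edges. The Unique Games Conjecture states that for all $\varepsilon,\sigma\in(0,1/2)$ there is a $Q$ for which it is NP-hard to distinguish value at least $1-\varepsilon$ from value at most $\sigma$.

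**Lemma 4.** Assume the Unique Games Conjecture, and fix $\delta\in(0,1/5)$. Given a finite metric space $X$ and $n$ ordered pairs $(x_e,x'_e)$ of its points, it is NP-hard to distinguish the following cases.

- **Yes:** Some 1-Lipschitz $f:X\to[-1,1]$ has $f(x_e)=1$ and $f(x'_e)=-1$ for at least $n/5$ pairs.
- **No:** Every 1-Lipschitz $f:X\to\mathbb R$ has $|f(x_e)-f(x'_e)|\ge\delta$ for at most $\delta n$ pairs.

**Proposition 5.** Assume the Unique Games Conjecture. For $c=0$ and every $\rho<3/2$, it is NP-hard to approximate $\mathcal{OPT}$ within $\rho$ on two-way networks.

Both proofs are in Appendix F. The equilibrium potential plays the role of $f$.

### 6.3 Positive Driving Cost

**Proposition 6.**

1. Approximating $\mathcal{OPT}$ within $L^{1-\varepsilon}$ is NP-hard in both cases of Theorem 1(d).
2. Let $0<\kappa<1/2$, and let $r>12$ be an integer with $(6r)^r\le\kappa/\eta$. On two-way networks, approximation within any $\rho<r/12$ is NP-hard.

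The proof is in Appendix G. Adjacent vertices of a graph give trips that can be combined at a small saving, and the savings decrease geometrically across levels. Drivers who have access to the savings of one level will not serve the next. Part 1 uses exponentially small savings, written with polynomially many bits.

The largest $r$ allowed in part 2 is $(1+o(1))\ln(1/\eta)/\ln\ln(1/\eta)$. This matches Proposition 2 up to a constant and completes the proof of Theorem 1.

## 7. Conclusions

With zero driving cost, AV-first has the best worst-case guarantee of any efficient algorithm, under the stated complexity assumptions. With positive cost, it can be far from the best. On two-way networks, peeling gives a constant guarantee whenever an empty return is profitable, and its dependence on the margin has the optimal order.

We have not determined the exact two-way threshold for a fixed $\kappa\in(0,1/2)$. We also do not know whether Proposition 3 holds without a bound on $\Delta$, and we have not treated endogenous fleet sizes.

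## Appendix A. Proofs of Lemmas 1–3

**Lemma 1.** By the triangle inequality, an optimal plan is an uncapacitated minimum-cost flow from drop-offs to pickups. Its dual maximizes $\sum_iy_i(h_i-\sum_jq_{ij}h_j)$ over potentials. Duality and complementary slackness give part 1.

Since $h_j-h_i\le t_{ij}$, we have $g(h)\ge0$. So $T$ is a maximum of nonnegative linear forms, one of which is $g(0)\cdot y=S(y)$. This gives part 2. Under symmetry $-h$ is a potential, and $g(-h)\ge0$ gives part 3. ∎

**Lemma 2.** Program (1) maximizes the concave function $N\log(S(y)-\kappa m)-m$ over the polyhedron $\{0\le y\le b^C,\ m\ge T(y)\}$. Its gradient at $(y,T(y))$ is the linear form $(\theta S-m)/(\theta\omega)$. The first-order condition shows that statements 1 and 2 are equivalent.

The subgradients of $\max_hg(h)\cdot y$ are the vectors $g(h)$ with $h$ supporting $y$. Hence statement 3 is the optimality condition for statement 2. It gives $S(y)\le T(y)\le\theta S(y)$. Thus $\theta\ge1$ and $\omega T(y)\le P(y)=\omega N$.

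For computation, let
$$F(m)=\max\{S(y)-\kappa m:\ 0\le y\le b^C,\ T(y)\le m\}.$$
This parametric linear program is concave and piecewise linear in $m$, with breakpoints and slopes of polynomial bit size. The maximizer of $N\log F(m)-m$ is a breakpoint or solves $F=NF'$ on one piece. It is therefore a rational number of polynomial size, which bisection and rational rounding find exactly. ∎

**Lemma 3.** The bounds on $\mu$ and its support follow from $g(h)\ge0$ and Lemma 2(3). Where $y_i>0$, we have $\mu_i=s_i-g_i(h)/\theta$, which gives the equality in (2). The inequality follows from $s\le g(h)/\theta+\mu$ and $g(h)\cdot z\le T(z)$. ∎

## Appendix B. Proof of Proposition 1

Let $(a,y)$ be the AV-first outcome, and $(a',y')$ the outcome of any feasible solution. Write $A=S(a)$ and $X=S(a')+S(y')$. Let $\rho$ be $3/2$ or $\varphi$, according to the case.

The profit of $(a',y')$ is $p[(1-R)S(a')+RX]$, and $S(a')\le A$. It therefore suffices to prove $X\le\rho(A+S(y))$. This is clear if $a+y=b$. Otherwise $y\ne0$. Rescale $b,M,N$ so that $S(y)=1$ and hence $N=\theta$. Suppose that $X>\rho(A+1)$.

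Define $m$ by $M=\theta mA$, with $m=0$ if $M=0$. Every service vector $z\le b$ with $S(z)>A$ satisfies $T(z)\ge\theta mS(z)$. Indeed, $T(z)>M$, and $zM/T(z)$ is feasible for the AVs. Apply this to $a+y$ and to $a'+y'$, using subadditivity and $T(y')\le N$. We obtain $T(y)\ge\theta m$ and $m(X-A)\le1$. Hence
$$T(y)\ge\theta m,\qquad m<1/\rho. \tag{5}$$

Take $h,\mu$ from Lemma 3 for $y$. Since $\mu\cdot b=\mu\cdot(a+y)$, applying (2) to $a'+y'$ gives
$$X\le mA+T(y')/\theta+\mu\cdot a+1-T(y)/\theta. \tag{6}$$

**Two-way networks.** Some revealed demand is unserved, so $\theta\le2$ by Lemmas 1(3) and 2(3). Thus $\mu\le s-g(h)/2=g(-h)/2$, and $\mu\cdot a\le M/2\le mA$. Also $T(y)/\theta\ge1/2$. Now (5) and (6) give $X\le\frac43A+\frac32$, a contradiction.

**General networks.** Put $D=1-T(y')/\theta+T(y)/\theta$. By (5), $D\ge m$. As $\mu\cdot a\le A$, inequality (6) gives $X\le(1+m)A+2-D$. Using $\varphi-1=\varphi^{-1}$ and $2-\varphi=\varphi^{-2}$, we get
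$$m\le D<\varphi^{-2}-A(\varphi^{-1}-m). \tag{7}$$
Since $m<\varphi^{-1}$, this implies $m<\varphi^{-2}$ and $A<1$.

Let $Y=S(y')\ge X-A>\varphi+A/\varphi$. The cutoff of $y'$ is $\theta/Y$. Let $z=\min(y',a+y)$ coordinatewise. Lemma 2(2) for $y'$ gives
$$(\theta/Y)S(z)-T(z)\le\theta-T(y').$$
Since $T(z)\le M+T(y)$, it follows that $S(z)\le Y(D+mA)$. On the support of $\mu$ we have $z=y'$. So (2) gives $Y\le1+S(z)$, and therefore
$$D+mA\ge1-\frac1Y>\varphi^{-2}+\frac{A}{\varphi(\varphi^2+A)}.$$
Together with (7), this yields
$$A(2m-\varphi^{-1})>\frac{A}{\varphi(\varphi^2+A)}.$$
Thus $A>0$. Since $A<1$, we obtain $2m>\varphi^{-1}+1/(\varphi^3+\varphi)>0.78$. But $2m<2\varphi^{-2}<0.77$. ∎

## Appendix C. Proof of Proposition 2

Let $\Pi=pS(a)-cT(a)$ and $v=\max_{j\le k}S(y^j)$. Define
$$F=\max\{S(z):0\le z\le b^1,\ T(z)\le N\}.$$
Since $2c<(1-R)p$, we have $\Pi\ge(p-2c)S(a)\ge RpS(a)$.

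Any solution, even one with dispatched CVs, has AV profit at most $\Pi$ and a CV vector $y'\le b$ with $T(y')\le N$. By monotonicity of $T$,
$$S(y')\le S(a)+S(\min(y',b^1))\le S(a)+F.$$
Its total profit is thus at most $2\Pi+RpF$. Peeling earns $\Pi+Rpv$, so it suffices to show $F\le kv$.

Suppose $F>kv$. Then $N>kv$ and $S(b^1)>kv$, so $b^{k+1}\ne0$. Every round therefore has $y^j\ne0$ and leaves some demand unserved. This implies $\theta_j\le2$, that is, $\omega_j\ge\eta/2$.

The vector $y^{j+1}$ is supported where $y^j<b^j$. Lemmas 1(1) and 2(3), applied with the potential of round $j$, give
$$T(y^{j+1})\ge\theta_jS(y^{j+1}). \tag{8}$$
Hence $N\omega_{j+1}=P(y^{j+1})\le\omega_jT(y^{j+1})$, which is (3). As $T(y^{j+1})\le2v$, we get $\omega_{j+1}<2\omega_j/k$. Also $\omega_1\le(1-\kappa)v/N<(1-\kappa)/k$. Therefore
$$\frac\eta2\le\omega_k<\frac{1-\kappa}2\Big(\frac2k\Big)^k,$$
contrary to the choice of $k$.

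For $\kappa\le1/3$ and $k=2$, we refine the last step. Write $\theta=\theta_1$. By (2), $2v<F\le N/\theta+v(1-1/\theta)$, so $N>(\theta+1)v$. We combine this with two inequalities.

- From $(1/\theta-\kappa)N=P(y^1)\le(1-\kappa)v$, we get $\kappa\theta^2>1$.
- By (8), $(1/2-\kappa)N\le P(y^2)\le(1-\kappa\theta)v$, and we get $\theta<1+2\kappa$.

These are incompatible, since $\kappa(1+2\kappa)^2\le25/27$. ∎

## Appendix D. Proof of Proposition 3

Choose $\delta>0$ with $1/\delta$ an integer and $7\sqrt\delta\le\varepsilon\eta^2$. Put $r=\delta\min_is_i/3$.

**A finite set of potentials.** Take a maximal set $Z$ of regions at pairwise distance at least $r$. A packing argument gives $|Z|=O((1+\Delta/\delta)^2)$. For each assignment $v$ of multiples of $r$ in $[0,\max t_{ij}]$ to $Z$, form the potential
$$h_i=\min_{z\in Z}(v_z+t_{zi}).$$
Their number depends only on $\Delta$ and $\delta$.

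Given any potential $h^*$, normalize its minimum to zero and round it down on $Z$. The resulting $h$ satisfies $-r\le h-h^*\le2r$. Hence $|g_i(h)-g_i(h^*)|\le\delta s_i$ for all $i$.

**The linear programs.** For each such $h$, write $g=g(h)$. For each multiple $\theta$ of $\delta$ in $[1,2]$, maximize $pS(a)-cT(a)+RpS(y)$ over $a,y\ge0$ subject to
$$a+y\le b,\qquad T(a)\le M,\qquad y_i=0\ \text{ if }g_i>(\theta+2\delta)s_i,$$
$$T(y)\le g\cdot y+\delta S(y),\qquad S(y)-\kappa\,g\cdot y\le N(1/\theta-\kappa)+\delta S(y).$$
With variables for the plans, these are linear programs.

An optimal outcome of $\mathcal{OPT}$ is feasible for one of them. This is clear if its CV vector is zero. Otherwise let $h^*,\theta^*$ be its potential and cutoff. Take the $h$ that approximates $h^*$, and round $\min(\theta^*,2)$ down to get $\theta$. The constraints then follow from Lemma 2(3) and $g(h^*)\le2s$.

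**Revealing the solution.** Let $(a,y)$ be the best solution over all the programs, and reveal $b^C=y$. We may assume $y\ne0$. Let $y'$ be an equilibrium, with cutoff $\theta'$. Write $S=S(y)$ and $\ell=S-S(y')$. AV profit is nonnegative, so it suffices to show $\ell\le\varepsilon S$.

Suppose first that $\theta'\ge\theta+3\sqrt\delta$. Lemma 2(2) and the constraints give
$$\theta'\ell\le T(y)-T(y')\le g\cdot(y-y')+\delta S\le(\theta+2\delta)\ell+\delta S.$$
Thus $\ell\le\sqrt\delta\,S$.

Otherwise $1/\theta'\ge1/\theta-3\sqrt\delta$. We also have $1/\theta-\kappa\ge\eta/2$ and $P(y)\le N(1/\theta-\kappa)+\delta S$. Therefore
$$P(y')=N(1/\theta'-\kappa)\ge(1-6\sqrt\delta/\eta)(P(y)-\delta S)\ge P(y)-7\sqrt\delta\,S/\eta.$$
Subadditivity of $T$ gives $P(y)-P(y')\ge P(y-y')\ge\eta\ell$. Hence $\ell\le7\sqrt\delta\,S/\eta^2\le\varepsilon S$. ∎

## Appendix E. Proof of Proposition 4

Fix a rational $r$ with $\max(\rho,1)<r<\varphi$, and a large integer $n\ge3$. Put
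$$u=\frac1r,\qquad m=\frac1{r-1},\qquad \xi=\frac1{n+1}.$$
Then $(r-u)m=1+u$ and $2\xi<u$. Take $G=(V,E)$ from Fact 1 with $\varepsilon<1/(n+1)$, and let $k=\lceil|V|^{1-\varepsilon}\rceil$.

### E.1 The Network

There are two hubs $o,d$. For each $w\in V^n$ there are nodes $A_{i,w},B_{i,w}$ for $0\le i\le n$, and $C_{i,w}$ for $1\le i\le n$. Write $w\sim_iw'$ if the tuples agree outside coordinate $i$ and $w_iw'_i\in E$. All roads are one-way.

| Road | Length | Demand rate |
|---|---|---|
| trunk $d\to o$ | $rn$ | $k^n$ |
| segment $A_{i,w}\to B_{i,w}$ | $1$ | $1$ |
| detour $B_{i-1,w}\to C_{i,w}$ | $m$ | $1$ |
| return $C_{i,w}\to A_{i,w}$ | $rm$ | $0$ |
| shortcut $B_{i-1,w}\to A_{i,w'}$, for $w\sim_iw'$ | $\xi$ | $0$ |
| $o\to A_{0,w}$ and $B_{n,w}\to d$ | $\xi$ | $0$ |

The network is strongly connected and has polynomial size. Each road with demand is the only road into its head, so its length is the trip duration. Set
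$$W=k^n(rn+n+1+nm),\qquad N=(1+u)W.$$

### E.2 Graphs with a Large Independent Set

Let $I$ be an independent set of size $k$. Reveal the trunk and all segments and detours with $w\in I^n$. Serving all of this demand gives $S=W$ and $\theta=1+u$. We verify Lemma 2(3).

*Mark* $A_{i,w}$ if $w_j\notin I$ for some $j\le i$. Mark $B_{i,w}$ if $A_{i,w}$ is marked or $w\in I^n$. Set $h(A_{i,w})=i$ and $h(B_{i,w})=i+1$, and then subtract $1+u$ at every marked node. Finally, set
$$h(C_{i,w})=h(A_{i,w})-rm,\qquad h(o)=-\xi,\qquad h(d)=n-u+\xi.$$

We check that $h$ is a potential.

- Along a segment, $h$ rises by at most 1.
- Along a detour, it rises by at most $1+u-rm=-um$.
- Returns are tight. The roads $o\to A_{0,w}$ and $B_{n,w}\to d$ are also tight, since no $A_{0,w}$ is marked and every $B_{n,w}$ is.
- Along the trunk, $h$ falls.
- Along a shortcut, $h$ does not rise, because a marked tail forces a marked head. Indeed, if $B_{i-1,w}$ is marked, then either some $w_j\notin I$ with $j<i$, or $w\in I^n$. In the second case, $w'_i\notin I$ by independence.

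The revealed demand can be served with empty travel only on returns and on the roads $o\to A_{0,w}$ and $B_{n,w}\to d$. So $h$ supports it. The drop of $h$ is $u$ on a revealed segment and $um$ on a revealed detour. On the trunk it is $n-u+2\xi\le u\cdot rn$. Thus (4) holds, and there is an equilibrium with $S=W$.

### E.3 Graphs with Only Small Independent Sets

Suppose $\alpha(G)\le|V|^\varepsilon$. Consider a nonzero equilibrium for any revealed demand, with $h$ and $\theta$ as in Lemma 2. Put $\theta_0=1+rn/(n+1)$. If $\theta\ge\theta_0$, then
$$S/W\le(1+u)/\theta_0. \tag{9}$$
Assume from now on that $\theta<\theta_0$.

*No vehicle travels the trunk empty.* Route an optimal plan along shortest paths, and decompose the loaded and empty flow into simple cycles. Deleting the trunk leaves an acyclic network, so each cycle uses the trunk once and has $n+1$ segments.

Sum the changes of $h$ around a cycle. Tightness and (4) show that its empty time is at most $\theta-1$ times its loaded time. A cycle with an empty trunk and $j$ detours would therefore give
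$$\theta-1\ge\frac{rn+jrm}{n+1+jm}\ge\frac{rn}{n+1},$$
which is impossible. Hence the total cycle flow is at most $k^n$. The trunk and segments contribute at most $k^n(rn+n+1)$ to $S$.

*Few detours are served.* If detour $(i,w)$ is served, its return road is tight. By (4),
$$h(A_{i,w})-h(B_{i-1,w})\ge rm-(\theta-1)m>\frac{rm}{n+1}>\xi.$$
Suppose that detours $(i,w)$ and $(i,w')$ with $w\sim_iw'$ are both served. Adding their inequalities gives
$$[h(A_{i,w'})-h(B_{i-1,w})]+[h(A_{i,w})-h(B_{i-1,w'})]>2\xi.$$
The two shortcuts forbid this. So once $i$ and the other $n-1$ coordinates are fixed, the served detours form an independent set of $G$.

Detours thus contribute at most $mn|V|^{n-1+\varepsilon}$ to $S$. This is $o(k^n)$ as $|V|\to\infty$, and so
$$\frac SW\le\frac{rn+n+1}{rn+n+1+nm}+o(1). \tag{10}$$

As $n\to\infty$, the bound in (9) tends to $1/r$. The fraction in (10) tends to $1-1/r^2$, which is below $1/r$ because $r<\varphi$. For a large fixed $n$ and all large graphs, every equilibrium therefore has $S<W/\rho$. ∎

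## Appendix F. Proofs of Lemma 4 and Proposition 5

### F.1 Proof of Lemma 4

We use the following case of Theorem 1.1 of Austin (2016). For every $\beta>0$ there is an integer $j\ge1$ with this property: for every $Q$ and every $F:[-2,2]^Q\to\mathbb R$ that is 1-Lipschitz in $\ell_\infty$, some set $J$ of at most $j$ coordinates satisfies
$$\|F-\mathbb E[F\mid x_J]\|_1<\beta$$
under the uniform probability measure.

Take $\beta=\delta^2/16$ and the corresponding $j$. Put $\gamma=\beta2^{-j-1}$. Choose an integer $K\ge2/\gamma$ and a positive $\sigma<(\delta/2)(\gamma^2/(4j))^2$.

**Bounded degree.** We first show that the hard games may be taken $D$-regular, with $D$ depending on $\sigma$ but not on $\varepsilon$.

Start with soundness $\sigma/2$. Replace each vertex by the cloud of its half-edges. On each cloud put a $D_0$-regular expander multigraph with normalized second singular value at most $\lambda=\sigma/4$. Such graphs are constructible for all sizes, with $D_0$ depending only on $\lambda$. For each original edge, with half-edges $a,a'$, copy its constraint to every pair consisting of a neighbor of $a$ and a neighbor of $a'$. The new game is $D_0^2$-regular, and labelings lift with the same value.

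Conversely, fix a labeling of the new game. Let $\nu_a$ be the distribution of labels among the neighbors of $a$, and let $\bar\nu_a$ be the distribution in its whole cloud. Expansion gives $\mathbb E_a\|\nu_a-\bar\nu_a\|_2^2\le\lambda^2$. The satisfied fraction is $\mathbb E\langle\pi\nu_a,\nu_{a'}\rangle$, where $\pi$ is the edge's permutation. Replacing $\nu$ by $\bar\nu$ changes this by at most $2\lambda$, and gives the expected value of a random labeling of the original game. So the new soundness is at most $\sigma$.

Now choose $\varepsilon$ with $\varepsilon D(D+1)^K\le1/5$, and take such a game, with vertex set $V$ and labels $[Q]$.

**The metric space.** Divide $[-2,2]$ into intervals of length $1/K$, and let $\Gamma$ be the set of their midpoints. Put $X=V\times\Gamma^Q$, and add two kinds of links.

- Join $(u,x)$ to $(u,x')$ with length $\|x-x'\|_\infty$.
- For each edge $uv$ with permutation $\pi$, join $(u,x)$ to $(v,x^\pi)$ with length $1/K$, where $x^\pi_{\pi(l)}=x_l$.

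The metric is the shortest-path distance, truncated at 4. The pairs are $((u,x),(u,-x))$ for all $(u,x)\in X$.

**Yes case.** Let the labeling $l$ satisfy a $1-\varepsilon$ fraction of the edges, and let $B$ be the set of endpoints of violated edges. Using distance in the game's graph, put
$$\chi(u)=\min(1,\operatorname{dist}(u,B)/K),\qquad f(u,x)=\chi(u)\max(-1,\min(1,x_{l(u)})).$$
This function is 1-Lipschitz within each cube. It changes by at most $1/K$ along a link of a satisfied edge, and it vanishes at both ends of a link of a violated edge. So it is 1-Lipschitz on $X$.

At most $\varepsilon D(D+1)^K|V|\le|V|/5$ vertices have $\chi<1$. At each other vertex, a quarter of the points have $x_{l(u)}>1$. This gives at least a fifth of all pairs.

**No case.** Suppose that a 1-Lipschitz $f$ separates more than a $\delta$ fraction of the pairs by at least $\delta$. Extend each $f(u,\cdot)$ to a 1-Lipschitz function on $[-2,2]^Q$, and let $F_u$ be its odd part. Then $F_u$ is 1-Lipschitz, has mean zero, and satisfies $|F_u|\le2$. Rounding to the grid shows that, for each edge $uv$,
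$$|F_u(x)-F_v(x^\pi)|\le2/K\le\gamma\quad\text{for all }x. \tag{11}$$

Call $u$ *good* if at least a $\delta/2$ fraction of its pairs are separated. At least a $\delta/2$ fraction of vertices are good. On the grid cell of a separated pair, $|F_u|\ge\delta/2-1/(2K)\ge\delta/4$. So a good $u$ has $\|F_u\|_1\ge2\beta$. Austin's theorem then gives $\|\mathbb E[F_u\mid x_J]\|_2\ge\beta$ for some $|J|\le j$.

Write $F_u=\sum_{A\subseteq[Q]}F_u^A$ for the orthogonal Efron–Stein decomposition. Then $\mathbb E[F_u\mid x_J]=\sum_{A\subseteq J}F_u^A$ and $F_u^\emptyset=0$. Hence some nonempty $A\subseteq J$ has $\|F_u^A\|_2\ge2\gamma$. By (11), every edge $uv$ has $\|F_v^{\pi(A)}\|_2\ge\gamma$.

Give each vertex $v$ the list of all labels that belong to some set $A$ with $|A|\le j$ and $\|F_v^A\|_2\ge\gamma$. By orthogonality, each list has at most $4j/\gamma^2$ labels. Choose a uniform label from each nonempty list, independently.

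Every edge at a good vertex is satisfied with probability at least $(\gamma^2/(4j))^2$. By regularity, these edges form at least a $\delta/2$ fraction of all edges. The game therefore has value greater than $\sigma$. ∎

### F.2 Proof of Proposition 5

Take an instance of Lemma 4 with rational $\delta$. Put $k=\lceil n/5\rceil$ and $N=(8+6\delta)k$. The regions are the points of $X$, two hubs $o,d$, a node $o_x$ for each $x\in X$, and nodes $B_e,C_e$ for each pair. All roads are two-way.

| Road | Length | Demand |
|---|---|---|
| trunk $\{d,o\}$ | $2$ | $d\to o$ at rate $k$ |
| entry $\{o_x,x\}$ | $1$ | $o_x\to x$ at rate $k$ |
| exit $\{x,d\}$ | $1$ | $x\to d$ at rate $k$ |
| detour $\{B_e,C_e\}$ | $2$ | $B_e\to C_e$ at rate $1$ |
| $\{o,o_x\}$ | $\delta$ | none |
| $\{x_e,B_e\}$ and $\{C_e,x'_e\}$ | $1$ | none |
| $\{x,x'\}\subseteq X$ | distance in $X$ | none |

Each road with demand is a shortest path between its ends.

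**Yes case.** Choose $k$ pairs with $f(x_e)=1$ and $f(x'_e)=-1$. For each, send unit flow around the cycle
$$o\to o_{x_e}\to x_e\to B_e\to C_e\to x'_e\to d\to o.$$
Reveal exactly the demand that these cycles serve. Then $S=6k$ and $\theta=4/3+\delta$. Set
$$h(o)=0,\qquad h(o_x)=\delta,\qquad h(d)=\tfrac23,\qquad h(x)=\tfrac13-\tfrac23f(x).$$
For chosen pairs, put $h(B_e)=2/3$ and $h(C_e)=0$. For the others, put $h(B_e)=h(x_e)$ and $h(C_e)=h(x'_e)$.

Since $h$ is 1-Lipschitz on $X$ with values in $[-1/3,1]$, it is a potential. The three empty moves of each cycle are tight. The drop of $h$ is $2/3$ on the trunk and on chosen detours, $1/3+\delta$ on used entries, and $1/3$ on used exits. So (4) holds, and this is an equilibrium.

**No case.** Consider any nonzero equilibrium, with its potential $h$ and an optimal plan. If $\theta\ge2-2\delta$, then $S\le(4+3\delta)k/(1-\delta)$. Otherwise (4) gives
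$$h(\text{origin})-h(\text{destination})<(1-2\delta)\times\text{duration} \tag{12}$$
on every served trip.

If detour $e$ is served, empty vehicles must enter $B_e$ and leave $C_e$. They cannot use $C_e\to B_e$, since tightness would contradict (12). Thus $h(B_e)=h(x_e)+1$ and $h(x'_e)=h(C_e)+1$. By (12), $h(x'_e)-h(x_e)>4\delta$. As $h$ is 1-Lipschitz on $X$, the total detour rate is at most $\delta n$.

Three further kinds of empty move are impossible, because each would contradict (12).

- A move from $d$ to a pickup at $o_x$ gives $h(o_x)=h(d)+2\ge h(x)+1$.
- A move from $d$ to a pickup at $x\in X$ gives $h(x)=h(d)+1$.
- A move from a drop-off at $x'\in X$ to a pickup at $o_x$ gives $h(o_{x'})\ge h(o_x)-2\delta\ge h(x')+1-2\delta$. The entry $o_{x'}\to x'$ is served, since it is the only trip that ends at $x'$.

So entries are supplied only by trunk and detour drop-offs. Likewise, exit drop-offs supply only trunk and detour pickups. The total entry rate and the total exit rate are therefore each at most $k+\delta n$. Hence
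$$S\le2k+2\delta n+2(k+\delta n)\le(4+20\delta)k.$$
The gap between the two cases tends to $6/4$ as $\delta\to0$. ∎

## Appendix G. Proof of Proposition 6

### G.1 A Common Construction

Take a graph $G=(V,E)$ and a level function $\ell:V\to\{1,\dots,r\}$. Take also an integer $k\ge1$, a number $\Lambda\ge4$, and a margin $\delta$ with $0<\delta\le\kappa\Lambda^{-r}$. Put
$$\sigma=\frac{\kappa+\delta}{1-\kappa},\qquad N=(\sigma+1)k.$$
Let $e_{uv}=\Lambda^{-\max(\ell(u),\ell(v))}$ if $uv\in E$, and $e_{uv}=0$ otherwise.

Create regions $o_v,d_v$ for each vertex. For all $u,v$, including $u=v$, add a road from $d_u$ to $o_v$ of length $1-e_{uv}$. There are two versions.

- *General version.* Add a one-way road $o_v\to d_v$ of length $\sigma$, with demand rate 1.
- *Two-way version, for $\sigma\ge1$.* Make all roads two-way. Let $o_v$ send customers to $d_v$ at rate 1. If $\sigma>1$, also give $o_v$ within-region trips of duration $\sigma-1$ at rate 1.

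Each road from $d_u$ to $o_v$ is a shortest path, since any other path uses at least two roads of length at least $3/4$.

Let $z_v\in[0,1]$ be the served rate of trips $o_v\to d_v$, and let $Z=\sum_vz_v$. Within-region trips create no imbalance. So in both versions,
$$S=\sigma Z,\qquad T=(\sigma+1)Z-D(z),\qquad P=\delta Z+\kappa D(z).$$
Here $D(z)$ is the maximum of $\sum e_{uv}x_{uv}$ over nonnegative matrices whose row and column sums both equal $z$. Since $e\ge0$, allowing sums at most $z$ gives the same maximum.

**If $\alpha(G)\ge k$, some equilibrium has $Z=k$.** Reveal an independent set of size $k$. Then $D=0$, and (1) maximizes $N\log(\delta Z)-(\sigma+1)Z$. The maximizer is $Z=k$.

**Every equilibrium satisfies**
$$Z\le\alpha(G)+\frac{6k}\Lambda+\max_j|\ell^{-1}(j)|. \tag{13}$$
To prove this, let $v$ be a served vertex of highest level $j$, and put $\beta=\Lambda^{-j}$. Every entry of $e$ in row or column $v$ is at most $\beta$. Lowering $z_v$ by $\xi$ therefore lowers $D$ by at most $2\beta\xi$. Lemma 2(2) then gives $\theta\sigma\ge\sigma+1-2\beta$. Since $\delta\le\kappa\beta$ and $\beta\le1/4$,
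$$\omega=\frac1\theta-\kappa\le\frac{\delta+2\kappa\beta}{\sigma+1-2\beta}\le\frac{6\kappa\beta}{\sigma+1}.$$
As $\kappa D(z)\le P=\omega N$, we conclude that $D(z)\le6k\beta$.

Let $Z'$ be the served mass at levels below $j$. Take a maximal fractional matching among those vertices, with capacities $z$. The unsaturated vertices are independent, so the matching covers mass at least $Z'-\alpha(G)$.

Use each matched edge in both directions in the matrix $x$. This saves at least $\Lambda\beta$ per unit of covered mass. Hence $D(z)\ge\Lambda\beta(Z'-\alpha(G))$, and $Z'\le\alpha(G)+6k/\Lambda$. Adding the mass at level $j$ proves (13).

### G.2 Part 1

Take an $n$-vertex graph from Fact 1, and give each vertex its own level. Set
$$r=n,\qquad\Lambda=6n,\qquad\delta=\kappa\Lambda^{-n},\qquad k=\lceil n^{1-\varepsilon}\rceil.$$
All numbers have polynomial bit size, and $L=2n$. If $\kappa\ge1/2$, then $\sigma\ge1$, so the two-way version is available.

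In one case some equilibrium has $Z\ge n^{1-\varepsilon}$. In the other, (13) gives $Z\le n^\varepsilon+2$ for every equilibrium. Since $\varepsilon$ is arbitrary, the claim follows.

### G.3 Part 2

By Fact 2, it is NP-hard to distinguish $\alpha(G_0)\ge n/4$ from $\alpha(G_0)\le n/r$ for an $n$-vertex graph $G_0$. Let $G$ consist of $r$ disjoint copies of $G_0$, one per level. Set
$$\Lambda=6r,\qquad\delta=\eta,\qquad k=r\lceil n/4\rceil\le rn.$$
The hypothesis on $r$ gives $\delta\le\kappa\Lambda^{-r}$. Also $\sigma=1$, so the two-way version has no within-region trips.

In the first case some equilibrium has $Z\ge rn/4$. In the second, (13) gives $Z\le3n$ for every equilibrium. The gap is at least $r/12$. ∎
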